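# Convergence of Single-step Minimizing Movements for Multidimensional Cahn–Hilliard and Thin Film Equations beyond Concave Mobilities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that the single-step minimizing movement schemes used in primal-dual solvers for fourth-order Wasserstein-like gradient flows converge, along subsequences, as the time step tends to zero. The mobility $M$ need not be concave, and it may be evaluated at the new time level or at the midpoint. Space is continuous, and the domain is a box or a smooth bounded convex set in any dimension. Besides structure and growth conditions on the mobility and the free energy, we assume that $s^2/M$ is integrable near each zero of $M$, where $s$ is the distance to that zero. For power laws, this means degeneracy of order less than three. For all initial data of finite energy and every choice of global minimizers, the limit is a weak solution. It satisfies the sharp energy inequality and a Bernis-type bound that expresses a zero contact angle. The no-slip mobility $\rho^3$ violates the integral condition. For this mobility we find a discrete entropy inequality, which gives convergence in dimensions one and two when $M$ is evaluated at the new time level and $1/\rho_0$ is integrable.

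## 1. Introduction

This paper concerns the degenerate fourth-order equation

$$\partial_t\rho=\nabla\cdot\big(M(\rho)\nabla\mu\big),\qquad \mu=-\Delta\rho+U'(\rho)+V\qquad\text{in }\Omega\times(0,\infty),\tag{1.1}$$

with $\nabla\rho\cdot\mathbf n=M(\rho)\nabla\mu\cdot\mathbf n=0$ on the boundary of $\Omega\subset\mathbb R^d$. The unknown takes values in an interval $I$, and $M$ vanishes at the finite endpoints of $I$. The chemical potential $\mu$ is the first variation of

$$\mathcal E(\rho)=\int_\Omega \tfrac12|\nabla\rho|^2+U(\rho)+V\rho\;dx.\tag{1.2}$$

Cahn–Hilliard models use $M=(1-\rho^2)^\nu$, usually with $\nu=1$ or $\nu=2$ [11]. Lubrication models use $M=\rho^3$ under the no-slip condition, and $M=\rho^3+b\rho^2$ or $M=\rho^2$ under Navier slip. Of these mobilities, only $1-\rho^2$ is concave.

When $M$ is concave, it induces a transport distance [10]. Lisini, Matthes and Savaré [20] proved, under further conditions, that the associated Jordan–Kinderlehrer–Otto (JKO) scheme [17] converges to a weak solution of (1.1). Concavity enters both the construction of the distance and the main estimate. In computations, the distance is commonly replaced by a one-step quadrature of its dynamical formulation:

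$$(\rho^{n+1},\mathbf j^{n+1})\in\operatorname*{arg\,min}_{\rho-\rho^n+\tau\nabla\cdot\mathbf j=0}\ \mathcal E(\rho)+\frac\tau2\int_\Omega\frac{|\mathbf j|^2}{M(\theta\rho+(1-\theta)\rho^n)}\,dx.\tag{1.3}$$

Schemes of this form with $\theta=1$ appear in [6, 7, 12, 18]. Deng and Wei [9] take $\theta=\frac12$. They develop a primal-dual solver for general mobilities and apply it to non-concave ones as well. Their convergence analysis concerns the solver within one time step. This leaves open whether the minimizers approximate (1.1) as $\tau\to0$.

Several related results are known. Cancès, Gallouët and Todeschi [6] proved convergence of a finite volume version of (1.3) for the linear Fokker–Planck equation. Gladbach, Jansen and Lienstromberg [13] treat one-dimensional films by freezing the mobility and adding a singular potential. Matthes and Pazukhina [22] use weighted energy dissipation for concave mobilities on the circle, and announce an extension to non-concave ones. Non-variational existence theories are developed in [5, 8, 11, 15]. We are not aware of an earlier convergence proof for (1.3) for a degenerate fourth-order equation in several dimensions, even with concave $M$.

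We prove two convergence theorems on boxes and smooth bounded convex domains. Both use the structure and growth conditions in Assumptions 3.1 and 3.2, apply to every choice of global minimizers, and give convergence along subsequences.

* **Theorem 4.5** holds in every dimension, for every $\theta\in(0,1]$ and all initial data of finite energy, including droplets and data with pure phases. It assumes an integral condition at the zeros of $M$ and, for thin films, an additional lower bound on $M$ (Assumption 4.3). It covers $(1-\rho^2)^\nu$ for $0<\nu<3$ in all dimensions, and $\rho^\nu$ for $0<\nu<3$ when $d\le6$.
* **Theorem 4.6** treats $M=\rho^3$ for $d\le2$ and $\theta=1$. It assumes that $1/\rho_0\in L^1$ and that $U'$ is continuous up to zero with polynomial growth.

## 2. Core formulation

### 2.1. Previous approach

The analysis in [20] uses the flow interchange method of [21]. One perturbs a minimizer along the heat flow, and the concavity of $M$ controls the resulting change of the distance. This gives an $H^2$ estimate.

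For (1.3), write $\bar\rho=\theta\rho+(1-\theta)\rho^n$. Where $M(\rho)>0$, the formal optimality conditions are

$$\rho-\rho^n=\tau\nabla\cdot\big(M(\bar\rho)\nabla\phi\big),\qquad \mu=\phi+\frac{\theta\tau}2M'(\bar\rho)|\nabla\phi|^2.\tag{2.1}$$

The energy estimate controls the last term only in $L^1$, and only away from the zeros of $M$. Thus (2.1) gives no direct $H^2$ bound. Moreover, for $d\ge2$ a function of finite energy need not be continuous, so one cannot localize to open sets where the equation is non-degenerate.

### 2.2. New approach

We show that each minimizer is close in $H^1$ to a regular function. Let $\sigma$ be obtained from $\rho$ by one implicit step of a second-order nonlinear diffusion. We compare $\rho$ with the average $(\rho+\sigma)/2$. Up to constants, the mobility of this competitor dominates both the mobility of the minimizer and that of $\sigma$. This requires only

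$$M(ta+(1-t)b)\ge t^\Lambda M(a)$$

for some finite $\Lambda$. Concave mobilities satisfy this with $\Lambda=1$. The value of $\Lambda$ does not matter, because the gain in energy is linear in the diffusion time while the cost of the added flux is quadratic.

This comparison gives strong compactness in $H^1$. We then identify the flux by testing (2.1) with bounded functions of $\phi$, for which an $L^1$ error is harmless.

The comparison is unavailable for $M=\rho^3$. In that case we test the two equations in (2.1) with a pair of functions of both $\rho$ and $\phi$, chosen so that the unfavourable terms cancel exactly.

Section 3 formulates the scheme, and Section 4 states the convergence results. Section 5 gives applications, and Section 6 concludes. The proofs are in Appendices A–D.

## 3. The single-step scheme

Throughout, $\Omega\subset\mathbb R^d$ is a box or a bounded convex domain with smooth boundary. After rescaling, either $I=[0,1]$ and $\omega(s)=s(1-s)$, or $I=[0,\infty)$ and $\omega(s)=s$. We write $I^\circ$ for the interior of $I$, write $\partial I$ for its finite endpoints, and set

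$$X=\{\rho\in H^1(\Omega):\rho\in I\text{ a.e.}\}.$$

Unmarked integrals are over $\Omega$. The $L^2$ norm is $\|\cdot\|$, and the dual norm of $C^1(\overline\Omega)$ is $\|\cdot\|_*$. The quotient $|\mathbf j|^2/0$ equals $0$ if $\mathbf j=0$ and $+\infty$ otherwise.

**Assumption 3.1 (Mobility).** The function $M\in C(I)\cap C^1(I^\circ)$ is positive in $I^\circ$ and vanishes on $\partial I$. For some $\Lambda>0$,

$$(s-b)M'(s)\le\Lambda M(s)\qquad\text{for all }s\in I^\circ,\ b\in I.\tag{3.1}$$

On the half-line, (3.1) is equivalent to $0\le sM'\le\Lambda M$.

**Assumption 3.2 (Energy and growth).** The potential $V$ is Lipschitz. The function $U\in C(I)\cap C^2(I^\circ)$ is bounded below, and $(1+\sqrt M)U''\ge-\lambda$ for some $\lambda\ge0$. Finally, $M+|U|\le C(1+s^r)$ for some $r\ge1$ with $(d-2)r<2d$.

Fix $\theta\in(0,1]$. The minimum in (1.3) is taken over pairs $(\rho,\mathbf j)\in X\times L^1(\Omega;\mathbb R^d)$ such that

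$$\int(\rho-\rho^n)\eta=\tau\int\mathbf j\cdot\nabla\eta\qquad\text{for all }\eta\in C^1(\overline\Omega).\tag{3.2}$$

All continuity equations below include the no-flux condition in this way. We put $D_{n+1}=\int|\mathbf j^{n+1}|^2/M(\theta\rho^{n+1}+(1-\theta)\rho^n)$.

**Theorem 3.3.** *Under Assumptions 3.1 and 3.2, problem (1.3) has a minimizer for every $\tau>0$ and $\rho^n\in X$. Every minimizer satisfies*

1. *energy dissipation:* $\mathcal E(\rho^{n+1})+\frac\tau2D_{n+1}\le\mathcal E(\rho^n)$;
2. *mass conservation:* $\int\rho^{n+1}=\int\rho^n$;
3. *bound preservation:* $\rho^{n+1}\in I$ *a.e.*

*Proof.* See Appendix A. ∎

Fix $\rho^0=\rho_0\in X$ and choose any minimizer at each step. For $t\in(n\tau,(n+1)\tau]$, set

$$\rho_\tau(t)=\rho^{n+1},\qquad\mathbf j_\tau(t)=\mathbf j^{n+1},\qquad D_\tau(t)=D_{n+1},$$

and let $\rho_\tau(0)=\rho_0$. All iterates lie in the $H^1$-bounded set

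$$\mathcal B=\Big\{\rho\in X:\int\rho=\int\rho_0,\ \mathcal E(\rho)\le\mathcal E(\rho_0)\Big\}.$$

A *step of size $\tau$* is a minimizer $(\rho,\mathbf j)$ of (1.3) with $\rho^n$ replaced by some $\rho^-\in\mathcal B$. For a step we write $\bar u=\theta u+(1-\theta)\rho^-$ and $D=\int|\mathbf j|^2/M(\bar\rho)$. Constants $c,C>0$ may depend on the fixed data, including $\theta$ and $\rho_0$. They do not depend on $\tau$ or on the choice of minimizers.

## 4. Convergence analysis

### 4.1. Weak solutions

As in [5, 15], the flux is $-M(\rho)\nabla\mu$ on $P_\rho=\{x:\rho(x)\in I^\circ\}$ and is zero elsewhere. Since $P_\rho$ need not be open, we localize with functions of $\rho$.

**Definition 4.1.** A function $\rho\in X$ has *finite dissipation* if there are measurable $\mu:P_\rho\to\mathbb R$ and $\mathbf G:P_\rho\to\mathbb R^d$ with

$$\mathcal D(\rho):=\int_{P_\rho}M(\rho)|\mathbf G|^2<\infty$$

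and the following properties. For all $h\in C_c^\infty(I^\circ)$ and $\eta\in C^1(\overline\Omega)$, we have $h(\rho)\mu\in L^2\cap W^{1,1}$ and

$$\int\nabla\rho\cdot\nabla(h(\rho)\eta)=\int(\mu-U'(\rho)-V)h(\rho)\eta,\tag{4.1}$$

$$\nabla(h(\rho)\mu)=h(\rho)\mathbf G+\mu h'(\rho)\nabla\rho.\tag{4.2}$$

We then set $\mathbf J[\rho]=-M(\rho)\mathbf G$ on $P_\rho$ and $\mathbf J[\rho]=0$ elsewhere.

Equation (4.1) determines $\mu$, and (4.2) determines its gradient $\mathbf G$. Hence $\mathcal D(\rho)$ and $\mathbf J[\rho]\in L^1$ depend only on $\rho$.

**Definition 4.2.** A *weak solution* is a curve $\rho\in C([0,\infty);L^2)\cap L^\infty(0,\infty;H^1)$ with values in $X$ and $\rho(0)=\rho_0$, which has finite dissipation for a.e. $t$ and satisfies two conditions. First,

$$\int_0^\infty\!\!\int\rho\,\partial_t\eta+\mathbf J[\rho]\cdot\nabla\eta=0\qquad\text{for all }\eta\in C_c^1(\overline\Omega\times(0,\infty)).$$

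Second, for $t_0=0$ and for a.e. $t_0>0$,

$$\mathcal E(\rho(t))+\int_{t_0}^t\mathcal D(\rho(t'))\,dt'\le\mathcal E(\rho(t_0))\qquad\text{for all }t>t_0.\tag{4.3}$$

### 4.2. Mobilities with finite contact-line friction

**Assumption 4.3 (Finite friction).** We have

$$\int_0^1\frac{\omega(s)^2}{M(s)}\,ds<\infty.$$

If $I=[0,\infty)$, we also require one of the following bounds: $M(s)\ge cs^2$ for $s\ge1$, or $M(s)\ge cs^\nu$ for $s\le1$ with some $\nu\in(0,2)$.

The integral measures the dissipation of a wedge moving at unit speed. Its divergence for $M=\rho^3$ is the no-slip paradox of Huh and Scriven [16].

A *gauge* is a pair $(p,k)$, with $p\in\{2,4\}$ and a bounded function $k\in C(I)\cap C^3(I^\circ)$, such that:

* $k=0$ on $\partial I$, $k''<0$ in $I^\circ$, and $|k'|,|k''|\to\infty$ at $\partial I$;
* with $w(s)=|k''(s)|+(1+s)^{-2}$, we have $k^2\le CM$ if $p=2$, and $k^2\le CMw$ if $p=4$.

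Call $u$ *regular* if $u\in C^3(\overline\Omega)$, $\nabla u\cdot\mathbf n=0$ on $\partial\Omega$, and $u(\overline\Omega)\subset I^\circ$. For such $u$, put

$$\mathcal R(u)=\|u\|_{H^1}^2+\int k(u)|\nabla u|^{p-2}|\nabla^2u|^2+w(u)|\nabla u|^{p+2}.$$

Let $\mathcal K_R$ be the $H^1$ closure of the set of regular $u$ with $\mathcal R(u)\le R$. From now on, constants may also depend on the gauge.

**Theorem 4.4 (Regularity).** *Under Assumptions 3.1, 3.2 and 4.3, a gauge exists. For every gauge, the sets $\mathcal K_R$ are compact in $H^1$, and every step of size $\tau\le1$ satisfies*

$$\operatorname{dist}_{H^1}\big(\rho,\mathcal K_{C(1+D)}\big)^2\le C\tau(1+D).\tag{4.4}$$

**Theorem 4.5 (Convergence).** *Let $d\ge1$, $\theta\in(0,1]$ and $\rho_0\in X$, and let Assumptions 3.1, 3.2 and 4.3 hold. For any choice of minimizers and any sequence $\tau\to0$, there are a subsequence and a weak solution $\rho$ such that, for every $T>0$,*

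$$\rho_\tau\to\rho\ \text{ in }L^\infty(0,T;L^2)\cap L^2(0,T;H^1),\qquad\mathbf j_\tau\rightharpoonup\mathbf J[\rho]\ \text{ in }L^1(\Omega\times(0,T)).\tag{4.5}$$

*Moreover, for every gauge,*

$$\int_0^T\!\!\int_{P_{\rho(t)}}w(\rho)|\nabla\rho|^{p+2}\,dx\,dt\le C(1+T).\tag{4.6}$$

### 4.3. The no-slip mobility

**Theorem 4.6 (No slip).** *Let $d\le2$, $I=[0,\infty)$, $M(\rho)=\rho^3$ and $\theta=1$. Let Assumption 3.2 hold, with $U\in C^1(I)$ and $U'$ of polynomial growth. Let $\rho_0\in X$ satisfy $\int1/\rho_0<\infty$.*

*For any choice of minimizers, every sequence $\tau\to0$ has a subsequence converging to a weak solution in the sense of (4.5). The limit satisfies*

$$\sup_{t\le T}\int\frac1{\rho(t)}+\int_0^T\|\rho(t)\|_{H^2}^2\,dt\le C(1+T).$$

*If $U=V=0$, then $\int1/\rho^{n+1}\le\int1/\rho^n$ for every $n$ and every $\tau>0$.*

**Remark 4.7.** These theorems are proved in Appendices B, C and D, respectively. The integration by parts in Lemma B.2 is a concave-weight form of computations by Bernis [4], Dal Passo, Garcke and Grün [8], and Grün [14]. The use of an auxiliary diffusion to produce competitors is the idea behind flow interchange [21]. Inequality (4.3) is obtained through De Giorgi's variational interpolation [1]. The new ingredients are the averaged comparison leading to (4.4), the flux identification in Theorem C.2, and the test pair (D.2).

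## 5. Application to Wasserstein-like gradient flows

### 5.1. Examples

Condition (3.1) holds with $\Lambda=1$ for concave $M$. With a change of $\Lambda$, it is preserved by sums, products and positive powers.

**Example 5.1 (Cahn–Hilliard equations).** Let $M=\rho^{\nu_0}(1-\rho)^{\nu_1}$ with $0<\nu_0,\nu_1<3$, and let $U$ be a double-well or Flory–Huggins potential. Theorem 4.5 applies in every dimension. After rescaling to $[-1,1]$, this includes the midpoint time discretization used for the isotropic Cahn–Hilliard equation in [9].

It also includes $M=(1-\rho^2)^2$ with pure phases of positive measure in the initial datum. Such data have infinite entropy and fall outside the theorem of Elliott and Garcke [11].

**Example 5.2 (Thin films).** Let $d\le3$ and $U(\rho)=g\rho^2$ with $g\ge0$. Theorem 4.5 applies to $M=\rho^\nu$ and to $M=\rho^3+b\rho^\nu$, where $0<\nu<3$ and $b>0$. Compactly supported data are allowed.

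For $2<\nu<3$, one gauge is $p=4$ and $k=(s/(1+s))^{\nu-2}$. Then (4.6) bounds $\rho^{\nu-4}|\nabla\rho|^6$ on $\{0<\rho\le1\}$. This is the weight in Grün's estimate [15].

### 5.2. Remarks on the convergence results

**Contact angle.** Since $|k'|\to\infty$ at $\partial I$, the weight $w$ is not integrable there. The spatial integral in (4.6) is therefore infinite for a profile that reaches $\partial I$ along a smooth contact line with non-zero slope. In this sense the limit has zero contact angle for a.e. time.

**Implicit and semi-implicit mobilities.** Let $U=V=0$ and $M=\rho^\nu$ with $1<\nu<3$. Let $\Omega$ contain the closed unit ball, and take $\rho_0=(1-|x|^2)_+$. Replace the mobility in (1.3) by the frozen value $(\rho^n)^\nu$, or by the semi-implicit expression $(\rho^n)^{\nu-1}\rho$ of the kind considered in [9].

A flux of finite cost then vanishes outside the ball, so the new density vanishes there too. Among such densities with the given mass, $\rho_0$ uniquely minimizes $\mathcal E$. Both modified schemes therefore remain at $\rho_0$, which violates (4.6). In particular, Theorem 4.5 is false for $\theta=0$.

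## 6. Conclusion

Under the stated assumptions, the single-step scheme constructs solutions of (1.1) in several dimensions without concavity of the mobility and without using a transport distance.

The results concern global minimizers of the space-continuous problem, and they need the Dirichlet term in the energy. We do not prove that a solver finds these minimizers when the problem is non-convex. Nor do we prove uniqueness of the limit or a rate of convergence. Spatial discretization, the midpoint rule for $M=\rho^3$, and degeneracy of order greater than three are not treated.

## Appendix A. Proof of the structure-preserving theorem

We first record three facts used throughout.

For $a\in I^\circ$, $b\in I$ and $s=ta+(1-t)b$, condition (3.1) gives $t\frac d{dt}\log M(s)\le\Lambda$. Integrating from $t$ to $1$ gives the first inequality below. The second follows directly from (3.1):

$$M(ta+(1-t)b)\ge t^\Lambda M(a)\quad(a,b\in I,\ 0<t\le1),\qquad\omega|M'|\le\Lambda M.\tag{A.1}$$

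Next, suppose $0\le A_i\to A$ in $L^1$ and $\int|\mathbf j_i|^2/A_i\le C$. Write $\mathbf j_i=\sqrt{A_i}\,\mathbf g_i$, with $\mathbf g_i=0$ where $A_i=0$, and take a weak $L^2$ limit of $\mathbf g_i$. Along a subsequence,

$$\mathbf j_i\rightharpoonup\mathbf j\ \text{ in }L^1,\qquad\int\frac{|\mathbf j|^2}A\le\liminf\int\frac{|\mathbf j_i|^2}{A_i}.\tag{A.2}$$

Finally, suppose $u_i\in X$ and $u_i\rightharpoonup u$ in $H^1$. The compact embedding into $L^r$ gives $M(u_i)\to M(u)$ and $U(u_i)\to U(u)$ in $L^1$. Hence $\mathcal E$ is strongly continuous and weakly lower semicontinuous on $X$. Weak convergence together with convergence of $\mathcal E$ implies strong convergence.

*Proof of Theorem 3.3.* Taking $\eta=1$ in (3.2) fixes the mass. Minimizing sequences are therefore bounded in $H^1$, and the facts above give a minimizer in $X$. Comparison with $(\rho^n,0)$ gives the energy inequality. ∎

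The energy inequality and the Cauchy–Schwarz inequality also give

$$\int_0^\infty D_\tau\,dt\le C,\qquad\text{and for each step}\quad\|\rho-\rho^-\|_*\le\tau\|\mathbf j\|_{L^1}\le C\tau\sqrt D\le C\sqrt\tau.\tag{A.3}$$

## Appendix B. Proof of the regularity theorem

Assumptions 3.1, 3.2 and 4.3 hold in this appendix.

**Lemma B.1.** *A gauge exists.*

*Proof.* Suppose first that $I=[0,\infty)$ and $M\ge cs^\nu$ on $[0,1]$ with $0<\nu<2$. Since $M$ is non-decreasing, we may take $p=2$ and $k=(s/(1+s))^{\nu/2}$.

In the remaining cases take $p=4$. By dominated convergence, we can choose $0<\delta_i\le2^{-i}$ so that $\omega_i=\delta_i\omega/(\delta_i+\omega)$ satisfies $\int_0^1\omega_i^2/M\le4^{-i}$. The sum $k_0=\sum_i\omega_i$ is bounded, continuous, concave, and smooth in $I^\circ$. It vanishes on $\partial I$, satisfies $k_0/\omega\to\infty$ there, and has $\int_0^1k_0^2/M<\infty$.

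Let $k_1$ be the bounded solution of

$$-k_1''=e^{-s}\big(k_0^2/M+\omega^{-1/2}\big),\qquad k_1=0\text{ on }\partial I.$$

The right-hand side is $C^1$ in $I^\circ$ and integrable, and it decays exponentially on the half-line. Thus $k_1$ is Lipschitz and $0\le k_1\le Ck_0$.

Put $k=k_0+k_1$. Then $k''<0$, and $|k'|,|k''|\to\infty$ at $\partial I$. On $(0,1)$ we have $k^2/M\le C|k''|$. On the half-line, for $s\ge1$, we have $k^2/M\le Cs^{-2}\le Cw$. ∎

Fix a gauge for the rest of this appendix.

**Lemma B.2.** *Let $u$ be regular, let $\kappa\in C^2(I^\circ)$ be positive and concave, and let $p\in\{2,4\}$. Then*

$$(p+1)\int\Delta u\,\nabla\cdot\big(\kappa(u)|\nabla u|^{p-2}\nabla u\big)\ge\int\kappa(u)|\nabla u|^{p-2}|\nabla^2u|^2+|\kappa''(u)||\nabla u|^{p+2}.\tag{B.1}$$

*When $(p,\kappa)$ is the gauge, the right-hand side is at least $c(\mathcal R(u)-\|u\|_{H^1}^2)$.*

*Proof.* Write $g=\nabla u$, $H=\nabla^2u$, $q=|g|^2$ and $m=p/2-1\in\{0,1\}$. Define

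$$a=\int\kappa'q^m\,g\cdot Hg,\qquad b=\int\kappa'q^{m+1}\Delta u,\qquad e=\int\kappa''q^{m+2},$$

$$S=\int\kappa\big(q^m|H|^2+2m|Hg|^2\big),\qquad T=\int\kappa\big(q^m(\Delta u)^2+2m\,\Delta u\;g\cdot Hg\big).$$

The integral on the left of (B.1) equals $T+b$.

On $\partial\Omega$ we have $g\cdot\mathbf n=0$ and, by convexity, $Hg\cdot\mathbf n\le0$. Integrating the divergences of $\kappa'q^{m+1}g$ and $\kappa q^m(Hg-\Delta u\,g)$ gives

$$e+pa+b=0,\qquad S-T+a-b\le0.$$

Eliminating $a$ yields $(p+1)(T+b)\ge pS+T-e$. Moreover, $T\ge-m\int\kappa|Hg|^2$. For $m=1$, this follows from $|\Delta u\,g+Hg|^2\ge0$. This proves (B.1).

For the last assertion, let $N$ be the right-hand side of (B.1), and put $L=\int(1+u)^{-2}|\nabla u|^{p+2}$. We need $L\le CN$. The part of $L$ on $\{u\le2\}$ is at most $CN$, since $|k''|\ge c$ there.

On the half-line, choose a $C^1$ function $\beta$ that vanishes on $[0,1]$ and equals $-1/(1+s)$ on $[2,\infty)$. Integrate the divergence of $\beta(u)|\nabla u|^p\nabla u$. Since $k\ge k(1)$ on $[1,\infty)$, we obtain

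$$L\le CN+C\int|\beta(u)||\nabla u|^p|\nabla^2u|\le CN+C\sqrt{LN}.$$

Hence $L\le CN$. ∎

**Lemma B.3.** *The set $\mathcal K_R$ is compact in $H^1$. Every $u\in\mathcal K_R$ satisfies $\int_{P_u}w(u)|\nabla u|^{p+2}\le R$.*

*Proof.* Let $u_i$ be regular with $\mathcal R(u_i)\le R$. We may assume $u_i\to u$ in $L^2$ and a.e. For measurable $E$, Hölder's inequality gives

$$\int_E|\nabla u_i|^2\le R^{2/(p+2)}\Big(\int_E(1+u_i)^{4/p}\Big)^{p/(p+2)}.$$

Since $4/p\le2$, the functions $|\nabla u_i|^2$ are equi-integrable.

For $h\in C_c^\infty(I^\circ)$, the fields $h(u_i)|\nabla u_i|^{p/2-1}\nabla u_i$ are bounded in $H^1$. A diagonal subsequence of $\nabla u_i$ therefore converges a.e. on $P_u$. Outside $P_u$ we have $w(u_i)\to\infty$ a.e., so $\nabla u_i\to0$ in measure there. Vitali's theorem gives strong convergence. The last assertion follows from Fatou's lemma. ∎

**Lemma B.4.** *There is $s_0>0$ with the following property. For $\rho\in\mathcal B$ and $0<s\le s_0$, there are $R\ge1$, $\sigma\in\mathcal K_R$ and $\xi\in L^1$ such that $\sigma-\rho+s\nabla\cdot\xi=0$ and*

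$$\int\frac{|\xi|^2}{M(\sigma)}\le CR,\qquad\mathcal E\Big(\frac{\rho+\sigma}2\Big)+\frac14\|\nabla(\rho-\sigma)\|^2+csR\le\mathcal E(\rho)+Cs.\tag{B.2}$$

*Proof.* In Steps 1 and 2, we take $\rho$ smooth with values in some $[a,b]\subset I^\circ$. On a box, we take it smooth after even reflection. The constants depend on $\rho$ only through a bound for $\|\rho\|_{H^1}$.

*Step 1: construction.* Choose an increasing $C^4$ diffeomorphism $\Psi$ of $\mathbb R$, affine near infinity, with $\Psi'=k^{1/(p-1)}$ on $[a,b]$. Let $\Gamma'=\Psi^{-1}$. For $\delta>0$, let $v\in W^{1,p}$ minimize the strictly convex functional

$$\int s\Big(\frac1p|\nabla v|^p+\frac\delta2|\nabla v|^2\Big)+\Gamma(v)-\rho v.$$

Truncation shows that $\sigma=\Psi^{-1}(v)$ takes values in $[a,b]$. Thus $v$ is a bounded weak solution of the Neumann problem for

$$s\nabla\cdot\big((|\nabla v|^{p-2}+\delta)\nabla v\big)=\sigma-\rho.$$

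Bounded solutions of this problem with bounded right-hand side belong to $C^{1,\alpha}(\overline\Omega)$ [19, Theorem 2]. The equation is then uniformly elliptic, and Schauder theory gives $v\in C^3(\overline\Omega)$. On a box, one reflects and uses the interior versions of these results.

Hence $\sigma$ is regular, and $\sigma-\rho+s\nabla\cdot\xi=0$ with

$$\xi=-\big(k(\sigma)|\nabla\sigma|^{p-2}+\delta k(\sigma)^{1/(p-1)}\big)\nabla\sigma.$$

*Step 2: estimates.* Put $z=\rho-\sigma$ and $R=1+\mathcal R(\sigma)$. Multiply the equation by $\Delta\sigma$, and apply Lemma B.2 to $(p,k)$ and to $(2,k^{1/(p-1)})$. This gives

$$\int\nabla\sigma\cdot\nabla z\ge cs\big(\mathcal R(\sigma)-\|\sigma\|_{H^1}^2\big)\ge0.$$

Thus $\|\nabla\sigma\|\le\|\nabla\rho\|$. Since the masses agree, $\|\sigma\|_{H^1}\le C$. With $\hat\rho=(\rho+\sigma)/2$, it follows that

$$\tfrac12\|\nabla\rho\|^2-\tfrac12\|\nabla\hat\rho\|^2=\tfrac12\int\nabla\sigma\cdot\nabla z+\tfrac38\|\nabla z\|^2\ge csR-Cs+\tfrac38\|\nabla z\|^2.\tag{B.3}$$

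Choose $\delta$ small in terms of $a$ and $b$. The definition of a gauge then gives

$$\int\frac{|\xi|^2}{M(\sigma)}\le2\int\frac{k(\sigma)^2}{M(\sigma)}|\nabla\sigma|^{2p-2}+1\le CR.$$

In particular, $\|\xi\|_{L^1}\le C\sqrt R$.

Let $F(u)=\int U(u)+Vu$. Since $U''\ge-\lambda$,

$$F(\hat\rho)-F(\rho)\le\frac s2\int\big(U''(\sigma)\nabla\sigma+\nabla V\big)\cdot\xi+\lambda\|z\|^2.$$

The vector $\xi$ points opposite to $\nabla\sigma$. Assumption 3.2 therefore gives

$$U''(\sigma)\nabla\sigma\cdot\xi\le\lambda|\nabla\sigma||\xi|/\sqrt{M(\sigma)},$$

so the preceding integral is at most $C\sqrt R$. Since $z$ has mean zero, Ehrling's inequality yields

$$\lambda\|z\|^2\le\tfrac18\|\nabla z\|^2+C\|z\|_*^2\le\tfrac18\|\nabla z\|^2+Cs^2R.$$

Combine these estimates with (B.3). Young's inequality absorbs $Cs\sqrt R$, and a small choice of $s_0$ absorbs $Cs^2R$. This proves (B.2).

*Step 3: general data.* Approximate $\rho\in\mathcal B$ in $H^1$ by functions $\rho_i$ as above, using truncation, reflection and mollification. By (B.2), $R_i\le C/s$. Along a subsequence, $R_i\to R$, and $\sigma_i\to\sigma$ in $H^1$ by Lemma B.3. Since $\mathcal R(\sigma_i)=R_i-1\le R$ for large $i$, we have $\sigma\in\mathcal K_R$. Now (A.2) and the continuity of $\mathcal E$ complete the proof. ∎

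*Proof of Theorem 4.4.* It remains to prove (4.4). Apply Lemma B.4 with $s=\epsilon\tau$, where $\epsilon\le s_0$ will be fixed below. The pair

$$u=\frac{\rho+\sigma}2,\qquad\mathbf j'=\mathbf j+\frac\epsilon2\xi$$

is admissible for the step. The function $\bar u=\frac12\bar\rho+\frac12\bar\sigma$ is a convex combination with weight $\frac12$ on $\bar\rho$ and weight $\frac\theta2$ on $\sigma$. By (A.1),

$$M(\bar u)\ge2^{-\Lambda}M(\bar\rho),\qquad M(\bar u)\ge(\theta/2)^\Lambda M(\sigma).$$

Hence $\int|\mathbf j'|^2/M(\bar u)\le C(D+\epsilon^2R)$. Minimality gives

$$\mathcal E(\rho)\le\mathcal E(u)+C\tau(D+\epsilon^2R).$$

Together with (B.2), this implies

$$\tfrac14\|\nabla(\rho-\sigma)\|^2+c\epsilon\tau R\le C\tau(1+D)+C\epsilon^2\tau R.$$

Fix $\epsilon$ small enough to absorb the last term. Then $R\le C(1+D)$, and (4.4) follows from Poincaré's inequality. ∎

## Appendix C. Proof of the convergence theorem

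Until the final proof in this appendix, we use only Assumptions 3.1 and 3.2. We begin with a rigorous substitute for (2.1).

**Lemma C.1.** *Let $(\rho,\mathbf j)$ be a step of size $\tau$. Put $M_\delta=M+\delta$. If $M=s^3$, one may instead take $M_\delta=(s+\delta)^3$. There are $\rho_\delta\in X$ and $\phi_\delta\in H^1$ with the following properties, where $A_\delta=M_\delta(\bar\rho_\delta)$.*

1. *The pair $(\rho_\delta,\mathbf j_\delta)$, with $\mathbf j_\delta=-A_\delta\nabla\phi_\delta$, minimizes*
$$\mathcal E(u)+\frac\tau2\int\frac{|\mathbf j'|^2}{M_\delta(\bar u)}+\frac12\|u-\rho\|^2$$
*over admissible pairs $(u,\mathbf j')$.*
2. *As $\delta\to0$, we have $\rho_\delta\to\rho$ in $H^1$, $\mathbf j_\delta\rightharpoonup\mathbf j$ in $L^1$, and $\int A_\delta|\nabla\phi_\delta|^2\to D$.*
3. *With $f_\delta=U'(\rho_\delta)+V+\rho_\delta-\rho$,*
$$\int\nabla\rho_\delta\cdot\nabla\zeta+\int(f_\delta-\phi_\delta)\zeta=\frac{\theta\tau}2\int M_\delta'(\bar\rho_\delta)|\nabla\phi_\delta|^2\zeta\tag{C.1}$$
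*for every $\zeta\in H^1\cap L^\infty$ that vanishes outside $\{\rho_\delta\in K\}$ for some compact $K\subset I^\circ$.*

*Proof.* A minimizer exists as in Appendix A. Since $M_\delta\ge M$, its value is at most the minimum of the original step. By lower semicontinuity and the penalty term, every weak limit of $\rho_\delta$ equals $\rho$. Every weak limit of $\mathbf j_\delta$ is then an optimal flux for $\rho$, and equals $\mathbf j$ by strict convexity. The sum of the lower semicontinuous terms converges, so each term converges. This proves the limits in (2).

The field $\mathbf j_\delta/A_\delta$ belongs to $L^2$. Varying only the flux shows that it is orthogonal to every divergence-free $L^2$ field with zero normal trace. It therefore equals $-\nabla\phi_\delta$ for some $\phi_\delta\in H^1$.

Let $\zeta$ be as in (3), with mean zero. Choose $\mathbf z\in L^2$ with $\zeta+\tau\nabla\cdot\mathbf z=0$, and differentiate in the direction $(\zeta,\mathbf z)$. By (A.1), $|M_\delta'|\le CM_\delta$ at the relevant values, which justifies the differentiation. Since $\tau\int\mathbf z\cdot\nabla\phi_\delta=\int\zeta\phi_\delta$, we obtain (C.1).

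For general $\zeta$, the difference of the two sides of (C.1) is consequently a fixed multiple of $\int\zeta$. Adding a constant to $\phi_\delta$ removes it. ∎

**Theorem C.2 (Identification of the flux).** *Let $(\rho_i,\mathbf j_i)$ be steps of sizes $\tau_i\to0$, with $D_i$ bounded and $\rho_i\to\rho$ in $H^1$. Suppose that*

$$h(\rho)|\nabla\rho|^2\in L^2\qquad\text{for every }h\in C_c^\infty(I^\circ).\tag{C.2}$$

*Then $\rho$ has finite dissipation, $\mathcal D(\rho)\le\liminf D_i$, and $\mathbf j_i\rightharpoonup\mathbf J[\rho]$ in $L^1$.*

*Proof.* Since $\mathcal D(\rho)$ and $\mathbf J[\rho]$ are determined by $\rho$, we may pass to subsequences. By (A.3), $\rho_i^-\rightharpoonup\rho$ in $H^1$. By (A.2), we may assume that $\mathbf j_i\rightharpoonup\mathbf j$ in $L^1$ and that $D_i$ converges.

Apply Lemma C.1 with $M_\delta=M+\delta$ and sufficiently small $\delta_i$. We obtain $u_i\to\rho$ in $H^1$, weights $A_i\to M(\rho)$ in $L^1$, and potentials $\phi_i$. Along a subsequence,

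$$\sqrt{A_i}\,\nabla\phi_i\rightharpoonup\mathbf g\ \text{ in }L^2,\qquad\|\mathbf g\|^2\le\lim D_i,\qquad\mathbf j=-\sqrt{M(\rho)}\,\mathbf g.$$

Set $\mathbf G=\mathbf g/\sqrt{M(\rho)}$ on $P_\rho$.

By (A.1) and the concavity of $\omega$,

$$A_i\ge\theta^\Lambda M(u_i),\qquad\theta\,\omega(u_i)|M'(\bar u_i)|\le\Lambda A_i\quad\text{on }P_{u_i}.$$

Fix $h\in C_c^\infty(I^\circ)$. If $\zeta_i=h(u_i)z_i$, with $z_i\in H^1$ uniformly bounded in $L^\infty$, then the right-hand side of (C.1) is $O(\tau_i)$. Thus

$$\int\nabla u_i\cdot\nabla\zeta_i+\int(U'(u_i)+V-\phi_i)\zeta_i\to0.\tag{C.3}$$

*Step 1: the limit potential.* The functions $h(u_i)\arctan\phi_i$ are bounded in $H^1$. After a diagonal extraction, $u_i\to\rho$ a.e., and $\phi_i\to\mu\in[-\infty,\infty]$ a.e. on $P_\rho$.

Let $T_L$ denote truncation at $\pm L$, and take $\zeta_i=h(u_i)^2T_L(\phi_i)$ in (C.3). The term containing $\nabla\phi_i$ is bounded independently of $i$ and $L$. Also, $\phi_iT_L(\phi_i)\ge T_L(\phi_i)^2$. Since $|\nabla u_i|^2\to|\nabla\rho|^2$ in $L^1$, we obtain

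$$\|h(\rho)T_L(\mu)\|^2\le C+\int\Big(2h'(\rho)|\nabla\rho|^2+h(\rho)(U'(\rho)+V)\Big)h(\rho)T_L(\mu).$$

By (C.2), the factor in parentheses belongs to $L^2$. Therefore $\|h(\rho)T_L(\mu)\|$ is bounded independently of $L$. Hence $\mu$ is finite a.e. on $P_\rho$, and $h(\rho)\mu\in L^2$.

*Step 2: its gradient.* Let $S\in C_c^1(\mathbb R)$. The multipliers $h(u_i)S'(\phi_i)/\sqrt{A_i}$ are uniformly bounded and converge a.e. Thus $h(u_i)S(\phi_i)\rightharpoonup h(\rho)S(\mu)$ in $H^1$, with

$$\nabla(h(\rho)S(\mu))=h(\rho)S'(\mu)\mathbf G+S(\mu)h'(\rho)\nabla\rho.\tag{C.4}$$

Choose $\chi\in C_c^1(\mathbb R)$ equal to $1$ near zero. Take $S(y)=y\chi(y/L)$ and let $L\to\infty$. Step 1 and dominated convergence give (4.2).

*Step 3: its equation.* Take $\zeta_i=h(u_i)\chi(\phi_i/L)\eta$ in (C.3). Strong convergence of $\nabla u_i$ and (C.4) give

$$\int\chi(\mu/L)\Big(\nabla\rho\cdot\nabla(h(\rho)\eta)+(U'(\rho)+V-\mu)h(\rho)\eta\Big)=-\frac1L\int\chi'(\mu/L)h(\rho)\eta\,\nabla\rho\cdot\mathbf G.$$

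Letting $L\to\infty$ proves (4.1). It follows that $\mathbf j=\mathbf J[\rho]$ and $\mathcal D(\rho)\le\|\mathbf g\|^2$. ∎

We now consider the evolution. By (A.3),

$$\|\rho_\tau(t)-\rho_\tau(t')\|_*\le C(|t-t'|+\tau)^{1/2}.$$

The $H^1$ bound, Ehrling's inequality and the Arzelà–Ascoli argument give a subsequence converging in $L^2$, locally uniformly in time. Its limit is a curve $\rho\in C([0,\infty);L^2)$ with values in $\mathcal B$ and $\rho(0)=\rho_0$. Fix this subsequence. By Fatou's lemma, $\underline D(t)=\liminf D_\tau(t)$ is integrable.

**Theorem C.3.** *Suppose that, for a.e. $t$, we have $\rho_\tau(t)\to\rho(t)$ in $H^1$ and $\rho(t)$ satisfies (C.2). Then $\rho$ is a weak solution, and (4.5) holds.*

*Proof.* The convergence of $\rho_\tau$ in $L^2(0,T;H^1)$ follows by dominated convergence.

*The equation.* For a.e. $t$, Theorem C.2 applies along every subsequence on which $D_\tau(t)$ is bounded. Thus $\mathcal D(\rho(t))\le\underline D(t)$. For a continuous vector field $\boldsymbol\eta$ on $\overline\Omega$, the quantity

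$$a_\tau(t)=\int\big(\mathbf j_\tau(t)-\mathbf J[\rho(t)]\big)\cdot\boldsymbol\eta$$

tends to zero along each such subsequence. It is measurable in $t$, because such a subsequence can be selected by the measurable rule $D_\tau(t)\le\underline D(t)+1$.

Since $|\{D_\tau>K\}|\le C/K$, we have $a_\tau\to0$ in measure on $(0,T)$. The bound $a_\tau^2\le C(D_\tau+\underline D)$ then gives convergence in $L^1(0,T)$. By (A.2) in space and time, $\mathbf j_\tau$ is weakly precompact in $L^1$. Its limit must therefore be $\mathbf J[\rho]$. The discrete continuity equation now passes to the limit.

*The energy inequality.* Let $e(s)$ be the minimum in (1.3) with step size $s\in(0,\tau]$ and previous value $\rho^n$. In the variable $s\mathbf j$, the constraint does not depend on $s$, and the objective is affine in $1/s$. Hence $e$ is a concave function of $1/s$.

For $t=n\tau+s$, choose a minimizer with density $\tilde\rho_\tau(t)$ and dissipation $\tilde D_\tau(t)$. Wherever $e$ is differentiable, $e'(s)=-\frac12\tilde D_\tau(t)$. Since $e\le\mathcal E(\rho^n)$, integration gives

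$$\mathcal E(\rho^{n+1})+\frac12\int_{n\tau}^{(n+1)\tau}(D_\tau+\tilde D_\tau)\,dt\le\mathcal E(\rho^n).\tag{C.5}$$

By (A.3), $\tilde\rho_\tau(t)\rightharpoonup\rho(t)$ in $H^1$. Let $\mathcal T$ be the set of full measure on which $\rho_\tau$ converges strongly. For $t'<t$ in $\mathcal T$,

$$\limsup\mathcal E(\tilde\rho_\tau(t))\le\lim\mathcal E(\rho_\tau(t'))=\mathcal E(\rho(t')).$$

The function $\mathcal E(\rho(\cdot))$ is non-increasing on $\mathcal T$, so it has only countably many jumps. Letting $t'\uparrow t$ shows that $\tilde\rho_\tau(t)\to\rho(t)$ strongly for a.e. $t$. Theorem C.2 then gives $\mathcal D(\rho(t))\le\liminf\tilde D_\tau(t)$.

Sum (C.5) and apply Fatou's lemma. This proves (4.3) for $t_0\in\mathcal T\cup\{0\}$. ∎

*Proof of Theorem 4.5.* Fix $t$ and $K$. Along any subsequence with $D_\tau(t)\le K$, Theorem 4.4 shows that $\rho_\tau(t)$ approaches the compact set $\mathcal K_{C(1+K)}$. It therefore converges to $\rho(t)$ in $H^1$, and $\rho(t)\in\mathcal K_{C(1+K)}$.

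Dominated convergence and $|\{D_\tau>K\}|\le C/K$ give

$$\limsup_{\tau\to0}\int_0^T\|\rho_\tau-\rho\|_{H^1}^2\,dt\le C/K.$$

Since $K$ is arbitrary, a further subsequence converges in $H^1$ for a.e. $t$.

Now take $K=\underline D(t)+1$. Lemma B.3 gives

$$\int_{P_{\rho(t)}}w(\rho(t))|\nabla\rho(t)|^{p+2}\le C(2+\underline D(t)).$$

This proves (4.6), as well as (C.2) for a.e. $t$. Theorem C.3 completes the proof. ∎

## Appendix D. Proof of the no-slip theorem

We work under the hypotheses of Theorem 4.6 and use two published results.

**Density** (Zhikov's criterion, in the form of [2, Theorem 4.1]). Suppose that a weight $A$ satisfies

$$\liminf_{q\to\infty}q^{-2}\|A\|_{L^q}\|A^{-1}\|_{L^q}<\infty.$$

Then Lipschitz functions are dense, for the weighted norm, in $\{Z\in W^{1,1}:\int A(Z^2+|\nabla Z|^2)<\infty\}$. The doubling and Poincaré hypotheses of that theorem hold on the convex set $\overline\Omega$.

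**Level sets** ([3, Theorem 1.1]; classical for $d=1$). If $v\in L^1_{\rm loc}$ and $\Delta v$ is a locally finite measure, then the absolutely continuous part of $\Delta v$ vanishes a.e. on $\{v=0\}$.

**Theorem D.1.** *Let $(\rho,\mathbf j)$ be a step of size $\tau\le1$ with $\int1/\rho^-<\infty$. Put $\sigma=(1-\tau\Delta)^{-1}\rho$, with Neumann boundary conditions. Then*

$$\int\frac1\rho+c\Big(\|\nabla(\rho-\sigma)\|^2+\tau\|\Delta\sigma\|^2\Big)\le\int\frac1{\rho^-}+C\tau(1+D).$$

*If $U=V=0$, then $\int1/\rho\le\int1/\rho^-$ for every $\tau>0$.*

*Proof.* Apply Lemma C.1 with $M_\delta=(s+\delta)^3$. Write $u=\rho_\delta+\delta$, $\phi=\phi_\delta$ and $f=f_\delta$.

*Step 1: admissible test functions.* For $d\le2$, we have $\|u\|_{L^q}\le C\sqrt q\,\|u\|_{H^1}$. Since $u\ge\delta$, the density criterion applies to $A=u^3$. Thus

$$\int(\rho_\delta-\rho^-)Z=-\tau\int u^3\nabla\phi\cdot\nabla Z\tag{D.1}$$

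for all bounded $Z\in H^1$ with $\int u^3|\nabla Z|^2<\infty$.

Testing with truncations of $(\pm\phi-L)_+$ gives

$$\tau\delta^3\|\nabla(\pm\phi-L)_+\|^2\le\int|\rho_\delta-\rho^-|\,(\pm\phi-L)_+.$$

Since $\rho_\delta-\rho^-\in L^2$ and $2>d/2$, Stampacchia's iteration shows that $\phi\in L^\infty$.

Next, (C.1) holds with "$\ge$" for every $\zeta\in H^1$ with $-K\rho_\delta\le\zeta\le Ku$ for some $K$. To see this, subtract from $\zeta$ a function with the same integral that is allowed in Lemma C.1(3). Such a function exists because the mass is positive. Then take the one-sided derivative at the minimizer. We call the result the *variational inequality*.

*Step 2: cancellation.* Put $\psi=\max(-\phi,0)$, and define two functions of $(u,\phi)$:

$$Y=\phi-\frac\tau4u\psi^3,\qquad Z=-\frac1{2u^2}-\frac{3\tau}4\frac{\psi^2}u-\frac{3\tau^2}{32}\psi^4.\tag{D.2}$$

The negative part of $Y$ is $Y^-=\psi+\frac\tau4u\psi^3$. Direct differentiation gives

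$$\partial_uY\le0,\qquad u^3\partial_uZ=1+\frac{3\tau}4u\psi^2=\partial_\phi Y,\qquad u^3\partial_\phi Z=\frac{3\tau}2u^2Y^-.\tag{D.3}$$

Since $\phi$ is bounded and $u\ge\delta$, the function $Z$ is allowed in (D.1). Also $Y\in H^1$, because $u\nabla\phi\in L^2$.

Use $\zeta=\phi_+-\min(\rho_\delta/\epsilon,1)Y^-$ in the variational inequality. The derivative of the cutoff contributes a non-positive term on the left, which can be dropped. Let $\epsilon\to0$, and put $Q=\{\rho_\delta>0\}\cup\{\phi>0\}$. Since $\nabla u=0$ a.e. outside $Q$ and $\partial_uY\le0$, we obtain

$$\int_Q(\phi-f)Y\le\int\partial_\phi Y\,\nabla u\cdot\nabla\phi+\frac{3\tau}2\int u^2Y^-|\nabla\phi|^2.$$

By (D.3), the right-hand side equals $\int u^3\nabla\phi\cdot\nabla Z$. Hence (D.1) gives

$$\int(\rho_\delta-\rho^-)Z+\tau\int_Q\phi Y\le\tau\int_QfY.\tag{D.4}$$

*Step 3: entropy.* The function $1/(2u)$ is convex, and $\rho_\delta-\rho^-\le u\mathbf 1_Q$. Therefore

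$$(\rho_\delta-\rho^-)Z\ge\frac1{2u}-\frac1{2(\rho^-+\delta)}-\mathbf 1_Q\Big(\frac{3\tau}4\psi^2+\frac{3\tau^2}{32}u\psi^4\Big).$$

We also have $\phi Y=\phi^2+\frac\tau4u\psi^4$. Young's inequality gives

$$fY\le\frac18\phi^2+\frac{5\tau}{32}u\psi^4+C(f^2+\tau uf^4).$$

Substitution in (D.4) yields

$$\int\frac1u+\frac\tau4\int_Q\phi^2\le\int\frac1{\rho^-}+C\tau\int(f^2+\tau uf^4).\tag{D.5}$$

If $U=V=0$, then $f=\rho_\delta-\rho\to0$ in every $L^q$ with $q<\infty$. Fatou's lemma proves the last assertion of the theorem. In general, the last integral in (D.5) is at most $C$ for $\tau\le1$ and small $\delta$.

*Step 4: second derivatives.* The variational inequality with $\zeta\ge0$ shows that

$$\zeta\mapsto\int\nabla\rho_\delta\cdot\nabla\zeta+\int(f-\phi)\zeta$$

is a non-negative measure on $\overline\Omega$. By the level set theorem, its absolutely continuous part has density $f-\phi$ a.e. on $\{\rho_\delta=0\}$. Removing that portion leaves a non-negative measure. Thus, with $g=(\phi-f)\mathbf 1_{\{\rho_\delta>0\}}$,

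$$\int\nabla\rho_\delta\cdot\nabla\zeta\ge\int g\zeta\qquad\text{for all }0\le\zeta\in H^1.$$

On the other hand, the variational inequality with $\zeta=-\rho_\delta$ gives

$$\|\nabla\rho_\delta\|^2\le\int g\rho_\delta+\frac{3\tau}2\int u^3|\nabla\phi|^2.$$

Take $\zeta=\sigma_\delta=(1-\tau\Delta)^{-1}\rho_\delta\ge0$ in the first of these two inequalities, and subtract it from the second. Since $\rho_\delta-\sigma_\delta=-\tau\Delta\sigma_\delta$, Young's inequality gives

$$\|\nabla(\rho_\delta-\sigma_\delta)\|^2+\frac\tau2\|\Delta\sigma_\delta\|^2\le\frac\tau2\|g\|^2+\frac{3\tau}2\int u^3|\nabla\phi|^2.$$

Finally, $\|g\|^2\le2\int_Q\phi^2+C$. Combine this with (D.5) and let $\delta\to0$. ∎

*Proof of Theorem 4.6.* Put $\sigma_\tau=(1-\tau\Delta)^{-1}\rho_\tau$. Sum the estimate of Theorem D.1, and use (A.3) and $H^2$ regularity for the Neumann problem. This gives

$$\sup_{t\le T}\int\frac1{\rho_\tau(t)}+\int_0^T\Big(\|\sigma_\tau\|_{H^2}^2+\frac1\tau\|\rho_\tau-\sigma_\tau\|_{H^1}^2\Big)dt\le C(1+T).$$

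Take the subsequence and limit $\rho$ constructed before Theorem C.3. Then $\sigma_\tau\to\rho$ in $L^2(0,T;L^2)$, and by interpolation also in $L^2(0,T;H^1)$. The same is therefore true of $\rho_\tau$. The asserted bounds on $\rho$ follow by lower semicontinuity.

Since $H^2\subset W^{1,4}$ for $d\le2$, condition (C.2) holds for a.e. $t$. After passing to a further subsequence, Theorem C.3 applies. ∎
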